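\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\init}{\mathrm{init}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Sparse PCA with multiplicative noise\\ of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias correction of Elsener and van de Geer estimates an $s$-sparse principal component under multiplicative noise with squared error $s\log p/n$, but it needs the second moments of the noise. We determine the cost of not knowing them. The data are Gaussian with bounded covariance and a fixed eigengap. The noise factors $U$ are independent and bounded, with mean one and $\E|U|\le 1+\varepsilon$ for a small $\varepsilon$. For $4\le s\le\sqrt p$ and $s\log p$ below a small multiple of $\sqrt n$, we prove minimax lower bounds and match them in polynomial time. Non-negative noise costs nothing. For fixed $\varepsilon>0$, one unknown noise law slows the squared error to $n^{-1/2}$, and two unknown laws make the component unidentifiable. If the component stays away from all $2$-sparse vectors, the rate for $K\ge2$ laws acting on known groups of equal size is $\sqrt{\min(K,s)\,s/n}$. With one law per variable, a sample size of order $s^2$ is therefore necessary even with unlimited computation. For general sub-Gaussian data, identifiability fails already for positive noise.
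\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Measurements are often multiplied by random factors before they reach the statistician. This may be the work of an instrument, or it may be done on purpose to protect the respondents of a survey, as in \citet{hwang}. Instead of a matrix $X\in\R^{n\times p}$ with i.i.d.\ centered rows and covariance matrix $\Sigma_0$, one observes the element-wise product
\begin{align*}
Y=X\odot U .
\end{align*}
\citet{evdg} estimate the leading eigenvector $v$ of $\Sigma_0$ when it has at most $s$ non-zero entries. They divide $Y^TY/n$ element-wise by the second moment matrix $M$ of a row of $U$, solve a semidefinite program (SDP), and refine its solution in a nonconvex step. Once $n$ is large compared with $s^2\log p$, the squared error is of order $s\log p/n$.

This is also the minimax rate for clean data, so its dependence on $s$, $p$ and $n$ leaves no room for improvement. There is room in the input of the method, which includes $M$. For missing data this is harmless, because the mask is visible. Other factors are not visible, and it is unclear how much of the variance of a column they account for. We ask how far the result survives when the law of the noise is unknown.

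For sub-Gaussian data, as in \citet{evdg}, it does not survive: $Y$ could itself be a clean sample, and its principal component differs from $v$ (Lemma \ref{lem:subg}). We therefore consider Gaussian data, with bounded covariance and a fixed eigengap. The entries of $U$ are independent and bounded, with
\begin{align*}
\E U_{ij}=1,\qquad \E|U_{ij}|\le1+\varepsilon .
\end{align*}
Thus $\varepsilon=0$ means non-negative noise, as assumed in \citet{evdg}, and $\varepsilon>0$ allows an occasional change of sign. Noise that is meant to hide the sign of a measurement must have $\varepsilon>0$. The variance of the noise need not be small. The variables fall into $K$ known groups of nearly equal size, each with its own unknown noise law. The case $K=1$ is i.i.d.\ noise and $K=p$ is fully non-uniform noise.

Suppose that $4\le s\le\sqrt p$ and that $\varepsilon$ and $s\log p/\sqrt n$ are below small constants. Our main result, Theorems \ref{thm:several} and \ref{thm:single}, is that the minimax squared error is of order $s\log p/n$ plus the following term.
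\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cc}
 & all $s$-sparse $v$ & $v$ away from $2$-sparse vectors\\ \hline
$K=1$ & $\varepsilon/\sqrt n$ & $0$\\
$K\ge2$ & $\varepsilon^2$ & $\min\bigl\{\varepsilon^2,\ \varepsilon\sqrt{\min(K,s)\,s/n}\bigr\}$
\end{tabular}
\end{center}
A single polynomial-time procedure attains all four rates. We point out three consequences.
\begin{enumerate}[i)]
\item For Gaussian data and independent non-negative noise of mean one, $M$ need not be known.
\item For fixed $\varepsilon>0$ and i.i.d.\ noise, the best possible error is $n^{-1/4}$ rather than $\sqrt{s\log p/n}$, although only one number in $M$ is unknown.
\item For fixed $\varepsilon>0$ and non-uniform noise, no estimator is uniformly consistent unless $n/s^2\to\infty$. With known noise, a sample size of order $s^2$ is the price of fast computation. Here it is needed for statistical reasons.
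\end{enumerate}

The lower bounds come from variables that are only weakly correlated with the rest. For these, random sign changes imitate additional Gaussian variance up to second order. The upper bounds recover the missing variances from fourth cumulants. We show that along an approximate leading eigenvector, the cumulant equations are governed by the element-wise square of $\Lambda_1I-\Sigma_0$, where $\Lambda_1$ is the largest eigenvalue. The eigengap that makes PCA stable then also makes these equations stable, unless $v$ is nearly $2$-sparse. No low-rank structure of $\Sigma_0$ is needed.

\subsection{Related literature}
Minimax rates for sparse PCA with clean data are due to \citet{vulei} and \citet{birnbaum}, among others. The computational barrier at $n\approx s^2$ is studied in \citet{br} and \citet{wbs}. \citet{lounici} gives upper and lower bounds for sparse PCA with missing entries, and \citet{park} show that estimating the missing probabilities does not change the element-wise rate of covariance estimation. The correction for multiplicative noise used by \citet{evdg} comes from \citet{lw} and is also the input of \citet{dz}. For general multiplicative noise these methods take the moments as given. We are not aware of an earlier minimax result for PCA under multiplicative noise of unknown law.

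Heteroskedastic PCA \citep{zcw} also faces a corrupted diagonal. Its target is a low-rank matrix, which is determined by the off-diagonal entries under an incoherence condition. Our target depends on the diagonal of $\Sigma_0$, which second moments do not determine. The need for three substantial loadings, and the role of element-wise squares in identifiability, are familiar from factor analysis, see \citet{ar}. The use of higher moments to identify measurement error models goes back to \citet{geary} and \citet{reiersol}.

The rate $n^{-1/4}$ is known from overfitted mixtures \citep{chen}, and our divergence bound is a moment matching argument of the kind used in \citet{wuyang}. On the algorithmic side we use the SDP of \citet{daspremont} and \citet{fantope} and the truncated power method of \citet{yz}. Combining the two follows \citet{wll}.

\subsection{Organization of the paper}
Section \ref{s:method} describes the model and the estimator. Section \ref{s:det} bounds the error of each step in terms of a few noise quantities. Section \ref{s:rates} controls these quantities, states the lower bounds and derives the minimax rates. Section \ref{s:disc} discusses the limitations. The proofs are in the appendix.

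\section{Methodology}
\label{s:method}
We fix constants $\bar\Lambda\ge5$, $0<\rho\le1$, $B\ge2$ and $0<\kappa\le1/3$. The letters $c,C$ denote positive numbers that depend only on these, and $\asymp$ means equality up to such factors. We assume throughout that $4\le s\le\sqrt p$. The index set $\{1,\dots,p\}$ is partitioned into known non-empty groups $G_1,\dots,G_K$ whose sizes differ by at most one. We put $k=\min(K,s)$.

\begin{assumption}
\label{a:data}
The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma_0)$ with $\Sigma_0$ positive definite. The two largest eigenvalues satisfy $\Lambda_2+\rho\le\Lambda_1\le\bar\Lambda$. The leading unit eigenvector $v$ has a support $S$ of size at most $s$.
\end{assumption}

\begin{assumption}
\label{a:noise}
The entries of $U$ are independent of each other and of $X$. The law of $U_{ij}$ depends only on the group of $j$, and $\E U_{ij}=1$, $|U_{ij}|\le B$, $\E|U_{ij}|\le1+\varepsilon$.
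\end{assumption}

The next assumption is in force only where we say so.

\begin{assumption}
\label{a:spread}
For all $j\ne l$ we have $v_j^2+v_l^2\le1-\kappa$.
\end{assumption}

The error $d(x,y)$ is the sine of the angle between the lines spanned by $x$ and $y$. It obeys the triangle inequality and $d(x,y)\le\|x-y\|_2/\|y\|_2$. For unit vectors, $\min_\pm\|x\pm y\|_2\le\sqrt2\,d(x,y)$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are element-wise norms. We write $w^2=w\odot w$ and
\begin{align*}
\Theta=\Sigma_0-\diag(\Sigma_0),\qquad A=\Lambda_1I-\Sigma_0,\qquad M_j=\E U_{1j}^2,\qquad \gamma^0_j=1/M_j .
\end{align*}
Let $\mathcal G$ be the set of vectors in $[B^{-2},1]^p$ that are constant on each group. Then $\gamma^0\in\mathcal G$. The estimator depends on $s$, $\varepsilon$ and the fixed constants. We assume $\varepsilon\le\varepsilon_0$ when analyzing it, where $\varepsilon_0\le1/2$ is a small constant chosen in the proofs.

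\paragraph{A range of bias corrections.}
Let $\hat\Gamma$ be the average of $Y_iY_i^T$ over the first $\lceil n/2\rceil$ rows, and let $\hat\Theta$ be its off-diagonal part. For $\gamma\in\mathcal G$ define
\begin{align*}
\tilde\Sigma(\gamma)=\hat\Theta+\diag(\gamma_j\hat\Gamma_{jj}).
\end{align*}
The unbiased matrix of \citet{evdg} is $\tilde\Sigma(\gamma^0)$. Since $X$ is Gaussian,
\begin{align}
\label{eq:gbar}
\bar\gamma_j:=\frac\pi2\,\frac{(\E|Y_{1j}|)^2}{\E Y_{1j}^2}=\frac{(\E|U_{1j}|)^2}{M_j}\in[\gamma^0_j,\gamma^0_j+3\varepsilon],
\end{align}
and $\bar\gamma\in\mathcal G$. For each group we compute the empirical version of the first ratio from one of its columns, using the same rows, and clip it to $[B^{-2},1]$. This gives $\gamma^\init\in\mathcal G$ and the set of candidates
\begin{align*}
\mathcal C=\{\gamma\in\mathcal G:\|\gamma-\gamma^\init\|_\infty\le4\varepsilon\}.
\end{align*}

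\paragraph{Eigenvector step.}
Let $m=\min\{p,\lceil4\bar\Lambda^2/\rho^2\rceil s\}$. To \emph{truncate} a vector is to keep its $m$ entries of largest modulus and to rescale to unit length. (A zero vector is replaced by a coordinate vector.) Let $\hat F$ solve
\begin{align}
\label{eq:sdp}
\begin{split}
\text{maximize }\ &\trace(\tilde\Sigma(\gamma^\init)F)-\frac{\varepsilon_0}{s}\|F\|_1\\
\text{subject to }\ &\trace(F)=1,\quad F\succeq0,
\end{split}
\end{align}
and let $\hat v_\init$ be its truncated leading eigenvector. Given $\gamma\in\mathcal C$, start from $\hat v_\init$ and repeat $n$ times: multiply by $\tilde\Sigma(\gamma)$ and truncate. Let $J$ be the last set of retained indices. We define $w(\gamma)$ as a leading unit eigenvector of $\tilde\Sigma(\gamma)_{JJ}$, extended by zeros.

\paragraph{Calibration step.}
Given a unit vector $w$, define for $y\in\R^p$
\begin{align*}
L_j(y)=\sum_{l\ne j}w_ly_l,\qquad Q_j^\gamma(y)=L_j(y)^2+\sum_{l\ne j}(\gamma_l-1)w_l^2y_l^2 .
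\end{align*}
For two distinct rows $y,y'$ of $Y$ let
\begin{align*}
\psi_j(\gamma)=\frac14(y_j^2-y_j'^2)\bigl(Q_j^\gamma(y)-Q_j^\gamma(y')\bigr)-\frac1{\gamma_j}\,y_jy_j'L_j(y)L_j(y').
\end{align*}
Let $\hat\Psi(\gamma)$ be the average of $\psi(\gamma)$ over a block of disjoint pairs of rows that is independent of $w$. Let $\Psi(\gamma)$ be its expectation for fixed $w$. At $\gamma^0$ this expectation is a multiple of a fourth cumulant of $X$, and so it vanishes.

\begin{lemma}
\label{lem:identity}
For all $\gamma\in\mathcal G$ and all $j$,
\begin{align*}
\Psi_j(\gamma)=\frac{M_j}{\gamma_j}(\Theta w)_j^2(\gamma_j-\gamma_j^0)+M_j\sum_{l}\Theta_{jl}^2M_lw_l^2(\gamma_l-\gamma_l^0).
\end{align*}
\end{lemma}

To \emph{calibrate along $w$}, start from $\gamma^\init$ and repeat the following $n$ times. Simultaneously for all groups $G$ that meet the support of $w$, subtract
\begin{align}
\label{eq:update}
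\alpha\,\frac{\sum_{j\in G}w_j^2\hat\Psi_j(\gamma)}{\sum_{j\in G}w_j^4},\qquad\alpha=\frac1{2B^4\bar\Lambda^2},
\end{align}
from the value of $\gamma$ on $G$, and clip the result to the interval allowed by $\mathcal C$.

\paragraph{The estimator.}
Let $T=\lfloor\log_2n\rfloor-3$. From the remaining $\lfloor n/2\rfloor$ rows form disjoint blocks $t=1,\dots,T$, where block $t$ consists of $2^t$ pairs. Put $w^{(0)}=w(\gamma^\init)$. Obtain $\gamma^{(t)}$ by calibrating along $w^{(t-1)}$ with block $t$, and put $w^{(t)}=w(\gamma^{(t)})$. The estimator is $\hat v=w^{(T)}$.

There is one exception. If $K=1$ and $\|\hat v_\init\|_\infty>3/8$, let $j$ be the index of the entry of largest modulus. Let $u$ maximize $(\hat\Theta u)_j$ over $s$-sparse unit vectors. Compute $\hat\Psi_j$ from block $T$ with $u$ in the role of $w$, and put
\begin{align}
\label{eq:hub}
\hat v=w(\hat\gamma),\qquad\hat\gamma\in\underset{\gamma\in\mathcal C}{\arg\min}\ |\hat\Psi_j(\gamma)| .
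\end{align}
Here $\gamma$ is a scalar and $\hat\Psi_j$ is a linear combination of $1$, $\gamma$ and $1/\gamma$, so $\hat\gamma$ is explicit. In all cases $\hat v$ requires one SDP and polynomially many operations of linear algebra.

\section{Deterministic results}
\label{s:det}
We split the error of the corrected matrix as
\begin{align*}
\tilde\Sigma(\gamma)-\Sigma_0=E+D_\gamma,\qquad E=\tilde\Sigma(\gamma^0)-\Sigma_0,\qquad D_\gamma=\diag\bigl(\hat\Gamma_{jj}(\gamma_j-\gamma_j^0)\bigr).
\end{align*}
Define
\begin{align*}
\eta=\max_{|H|\le3m}\|E_{HH}\|,\qquad\Delta=\|\gamma^\init-\bar\gamma\|_\infty,\qquad
\mathcal E=\Bigl\{\|E\|_\infty\le\frac{\varepsilon_0}s,\ \Delta\le\varepsilon_0\Bigr\}.
\end{align*}
On $\mathcal E$ we have $\hat\Gamma_{jj}\le B^2(\bar\Lambda+1)$ and $\eta\le3m\|E\|_\infty$. With (\ref{eq:gbar}) this gives, for all $\gamma\in\mathcal C$,
\begin{align}
\label{eq:small}
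\|\gamma-\gamma^0\|_\infty\le7\varepsilon+\Delta,\qquad\eta+\|D_\gamma\|\le C\varepsilon_0 .
\end{align}
Moreover $\gamma^0\in\mathcal C$ if $\Delta\le\varepsilon$. In this section $\varepsilon_0$ is sufficiently small, and the constants $C$ do not depend on it.

\subsection{Initial estimator and eigenvector step}
The SDP only has to bring us within a small fixed distance of $v$.

\begin{lemma}
\label{lem:init}
On $\mathcal E$ we have $d(\hat v_\init,v)\le C\sqrt{\varepsilon_0}$.
\end{lemma}

Some entries of $\gamma^0$ cannot be estimated consistently, so we cannot make $\|D_\gamma\|$ tend to zero. The next lemma shows that only the action of $D_\gamma$ on $v$ matters.

\begin{lemma}
\label{lem:power}
On $\mathcal E$, let $\gamma\in\mathcal C$ and $w=w(\gamma)$, with index set $J$.
\begin{enumerate}[i)]
\item For every real $\beta$ with $|\beta|\le\|D_\gamma\|$,
\begin{align*}
d(w,v)\le C\bigl(\eta+\|(D_\gamma-\beta I)v\|_2+1/n\bigr).
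\end{align*}
\item For $j\in J$ we have $(\Theta w)_j=a_jw_j+\xi_j$, where $|a_j-A_{jj}|\le C\varepsilon_0$ and $\|\xi\|_2\le2\eta$.
\end{enumerate}
\end{lemma}

\subsection{Calibration}
Insert part ii) of Lemma \ref{lem:power} into Lemma \ref{lem:identity}. Up to the factors $M_j$ and small errors, $\Psi(\gamma)$ becomes the matrix $A\odot A$ applied to $w^2\odot(\gamma-\gamma^0)$. The eigengap makes this matrix well conditioned.

\begin{lemma}
\label{lem:hadamard}
Under Assumption \ref{a:spread} we have $\frac19\rho^2\kappa^2I\preceq A\odot A\preceq\bar\Lambda^2I$.
\end{lemma}

For each group $G$ that meets the support of $w$, let $q_G$ be the unit vector proportional to the restriction of $w^2$ to $G$. The noise level $N$ of the calibration is defined by
\begin{align*}
N^2=\sum_G\ \sup_{\gamma\in\mathcal G}\ \bigl|q_G^T(\hat\Psi(\gamma)-\Psi(\gamma))\bigr|^2 .
\end{align*}

\begin{theorem}
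\label{thm:calib}
Suppose that Assumption \ref{a:spread} holds, that $\mathcal E$ occurs and that $\Delta\le\varepsilon$. Let $w=w(\gamma')$ for some $\gamma'\in\mathcal C$, and let $\hat\gamma$ be obtained by calibrating along $w$. Then
\begin{align*}
\|w^2\odot(\hat\gamma-\gamma^0)\|_2\le C\bigl(N+\eta^2+1/n\bigr).
\end{align*}
\end{theorem}

\begin{remark}
The calibration controls the errors $\hat\gamma_j-\gamma^0_j$ with weights $w_j^2$, whereas the eigenvector step needs them with weights $|w_j|$. This mismatch produces the slow rates. The lower bounds show that no other method avoids it.
\end{remark}

\section{Minimax rates}
\label{s:rates}
Let $\mathcal R=\inf_{\tilde v}\sup\E\,d^2(\tilde v,v)$, where the infimum is over all estimators and the supremum is over all models satisfying Assumptions \ref{a:data} and \ref{a:noise}. Let $\mathcal R_\kappa\le\mathcal R$ be the same quantity with Assumption \ref{a:spread} added. The lower bounds in this section hold for all $n$ and all $0\le\varepsilon\le1/2$. The upper bounds require
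\begin{align}
\label{eq:regime}
0\le\varepsilon\le\varepsilon_0,\qquad s\log p\le c_0\sqrt n,
\end{align}
where $\varepsilon_0,c_0>0$ are small and depend only on $\bar\Lambda,\rho,B,\kappa$.

\subsection{Bounds for any number of noise laws}
We first bound the random quantities of Section \ref{s:det}.

\begin{lemma}
\label{lem:random}
Suppose that (\ref{eq:regime}) holds.
\begin{enumerate}[i)]
\item We have $\mathbb P(\mathcal E^c)\le C/n$, $\E\eta^2+\E\Delta^2\le Cs\log p/n$ and $\E\eta^4\le C/n$.
\item Let $w$ and $q$ be fixed unit vectors, with $q$ supported in one group. If $\hat\Psi$ is computed from $n'$ pairs, then
\begin{align*}
\E\sup_{\gamma\in\mathcal G}\bigl|q^T(\hat\Psi(\gamma)-\Psi(\gamma))\bigr|^2\le C/n' .
\end{align*}
\end{enumerate}
\end{lemma}

The next lemma is the classical lower bound for clean data. We only check that it is compatible with Assumption \ref{a:spread}.

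\begin{lemma}[Adapted from \citet{vulei}]
\label{lem:clean}
We have $\mathcal R_\kappa\ge c\min\{1,s\log p/n\}$.
\end{lemma}

The estimator always has the form $w(\gamma)$ with $\gamma\in\mathcal C$. By Lemma \ref{lem:power} and (\ref{eq:small}),
\begin{align}
\label{eq:crude}
d^2(\hat v,v)\le C(\eta^2+\Delta^2+\varepsilon^2+n^{-2})\quad\text{on }\mathcal E .
\end{align}
Together with the two lemmas this gives the following.

\begin{corollary}
\label{cor:crude}
Under (\ref{eq:regime}) we have $\E\,d^2(\hat v,v)\le C(s\log p/n+\varepsilon^2)$. In particular, for non-negative noise, $\mathcal R\asymp\mathcal R_\kappa\asymp s\log p/n$ for every $K$.
\end{corollary}

\subsection{Sparse PCA with several noise laws}
\label{ss:several}
The following lemma contains our main lower bound.

\begin{lemma}
\label{lem:lowseveral}
Let $K\ge2$. Then $\mathcal R\ge c\,\varepsilon^2$ and $\mathcal R_\kappa\ge c\min\{\varepsilon^2,\varepsilon\sqrt{ks/n}\}$.
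\end{lemma}

Alternating between the two steps of Section \ref{s:method} matches the second bound.

\begin{lemma}
\label{lem:upseveral}
Let $K\ge2$. Under (\ref{eq:regime}) and Assumption \ref{a:spread},
\begin{align*}
\E\,d^2(\hat v,v)\le C\bigl(s\log p/n+\varepsilon\sqrt{ks/n}\bigr).
\end{align*}
\end{lemma}

Combining these lemmas with Lemma \ref{lem:clean} and Corollary \ref{cor:crude} yields the rates.

\begin{theorem}
\label{thm:several}
Let $K\ge2$ and suppose that (\ref{eq:regime}) holds. Then
\begin{align*}
\mathcal R\asymp\frac{s\log p}n+\varepsilon^2,\qquad
\mathcal R_\kappa\asymp\frac{s\log p}n+\min\Bigl\{\varepsilon^2,\ \varepsilon\sqrt{\frac{\min(K,s)\,s}{n}}\Bigr\},
\end{align*}
and $\hat v$ attains both rates.
\end{theorem}

\begin{remark}
Fix $0<\varepsilon\le\varepsilon_0$, let $K\ge s$ and impose Assumption \ref{a:spread}. By Lemma \ref{lem:lowseveral}, uniform consistency requires $n/s^2\to\infty$. By Lemma \ref{lem:upseveral}, it is achieved in polynomial time if $n/(s\log p)^2\to\infty$. The statistical and the computational sample complexities thus agree up to logarithmic factors.
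\end{remark}

\subsection{Sparse PCA with a single noise law}
\label{ss:single}
For $K=1$ any well correlated variables reveal the noise level of all the others. The difficult case is a nearly diagonal $\Sigma_0$.

\begin{lemma}
\label{lem:lowsingle}
Let $K=1$. Then $\mathcal R\ge c\min\{\varepsilon^2,\varepsilon/\sqrt n\}$.
\end{lemma}

\begin{lemma}
\label{lem:upsingle}
Let $K=1$. Under (\ref{eq:regime}) we have $\E\,d^2(\hat v,v)\le C(s\log p/n+\varepsilon/\sqrt n)$. The second term can be dropped under Assumption \ref{a:spread}.
\end{lemma}

Since $\varepsilon/\sqrt n\le\min\{\varepsilon^2,\varepsilon/\sqrt n\}+1/n$, these lemmas and Lemma \ref{lem:clean} give the remaining two rates.

\begin{theorem}
\label{thm:single}
Let $K=1$ and suppose that (\ref{eq:regime}) holds. Then
\begin{align*}
\mathcal R\asymp\frac{s\log p}n+\frac{\varepsilon}{\sqrt n},\qquad\mathcal R_\kappa\asymp\frac{s\log p}n,
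\end{align*}
and $\hat v$ attains both rates.
\end{theorem}

\subsection{Sub-Gaussian data}
\label{ss:subg}
Gaussianity cannot be relaxed to sub-Gaussianity, even in the most favorable case.

\begin{lemma}
\label{lem:subg}
Let $K=1$, $\varepsilon=0$ and $0<\omega\le1/4$. In Assumption \ref{a:data}, replace normality by $\E\exp(u^TX_1)\le\exp(5\|u\|_2^2)$ for all $u$. There are two such models, satisfying Assumptions \ref{a:noise} and \ref{a:spread} with positive noise of variance at most $\omega$, in which $Y$ has the same law and the leading eigenvectors satisfy $d(v,v')\ge c\,\omega$.
\end{lemma}

\section{Discussion}
\label{s:disc}
Under the assumptions of \citet{evdg}, knowledge of the noise moments cannot be dispensed with. For Gaussian data and independent noise of mean one it can, and the cost is governed by the negative part of the noise and by the number of unknown laws. We have studied the direction $v$. The lower bounds carry over to the scaled vector $\sqrt{\Lambda_1}\,v$ considered by \citet{evdg}, because $\Lambda_1\ge\rho$.

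Our upper bounds are restricted to the range (\ref{eq:regime}), which is smaller by a factor $\sqrt{\log p}$ in $s$ than the usual range of the SDP. They need known groups and noise that is independent within a row. We have not tracked the dependence on the eigengap or on $\kappa$, and the sample splitting was chosen for the proofs rather than for practice. It would be interesting to know how the two rates of Theorem \ref{thm:several} merge as $\kappa\to0$.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:identity}}
Let $x$ be the row of $X$ behind $y$. Given $x$, the variables $y_j^2$ and $Q_j^\gamma(y)$ are independent, with means
\begin{align*}
M_jx_j^2\qquad\text{and}\qquad L_j(x)^2+\sum_{l\ne j}(\gamma_lM_l-1)w_l^2x_l^2 .
\end{align*}
Centered jointly Gaussian variables satisfy $\Cov(g^2,h^2)=2\Cov(g,h)^2$. Hence the first term of $\psi_j$ has expectation
\begin{align*}
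\frac12\Cov\bigl(y_j^2,Q_j^\gamma(y)\bigr)=M_j\Bigl((\Theta w)_j^2+\sum_l\Theta_{jl}^2w_l^2(\gamma_lM_l-1)\Bigr).
\end{align*}
Since $\E y_jL_j(y)=(\Theta w)_j$, the second term has expectation $-(\Theta w)_j^2/\gamma_j$. It remains to use $\gamma_lM_l-1=M_l(\gamma_l-\gamma_l^0)$. \qed

\subsection{Proofs of the results in Section \ref{s:det}}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Write $D=D_{\gamma^\init}$. We compare $\hat F$ with the feasible point $vv^T$ of (\ref{eq:sdp}) and use $\|E\|_\infty\le\varepsilon_0/s$:
\begin{align*}
\rho(1-v^T\hat Fv)&\le\trace\bigl(\Sigma_0(vv^T-\hat F)\bigr)\\
&\le\trace\bigl((E+D)(\hat F-vv^T)\bigr)+\frac{\varepsilon_0}s\bigl(\|vv^T\|_1-\|\hat F\|_1\bigr)\\
&\le\frac{2\varepsilon_0}s\|v\|_1^2+2\|D\|\le C\varepsilon_0 .
\end{align*}
Let $u$ be the leading unit eigenvector of $\hat F$, signed so that $u^Tv\ge0$. The other eigenvalues sum to at most $1-v^T\hat Fv$. Therefore $v^T\hat Fv\le(u^Tv)^2+1-v^T\hat Fv$, which gives $d^2(u,v)\le C\varepsilon_0$. The best $m$-sparse approximation of $u$ is at least as close to $u$ as $v$ is, so it lies within $2\|u-v\|_2$ of $v$.
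\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:power}]
Put $\tau=\eta+\|(D_\gamma-\beta I)v\|_2$. By (\ref{eq:small}), $\tau+|\beta|\le C\varepsilon_0$.

Consider one iteration, started at an $m$-sparse unit vector $u=v\cos\theta+u_\perp$ with $u_\perp\perp v$. We may assume $0\le\theta\le\pi/2$. Let $J$ be the set retained in this iteration, and let $H$ be the union of $J$, $S$ and the support of $u$. Put $z=(\tilde\Sigma(\gamma)u)_H$ and $z^*=(\Lambda_1+\beta)\,v\cos\theta$. Then
\begin{align*}
z-z^*=\bigl((\Sigma_0+E+D_\gamma)u_\perp\bigr)_H+\bigl((E+D_\gamma-\beta I)v\bigr)_H\cos\theta,
\end{align*}
so that $\|z-z^*\|_2\le(\Lambda_2+C\varepsilon_0)\sin\theta+\tau$. The entries of $z$ on $S\setminus J$ are no larger in modulus than those on $J\setminus S$, and $|S\setminus J|\le(s/m)|J\setminus S|$. Hence
\begin{align*}
\|z_{S\setminus J}\|_2\le\frac{\rho}{2\bar\Lambda}\|z_{J\setminus S}\|_2\le\frac{\rho}{2\bar\Lambda}\|z-z^*\|_2 .
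\end{align*}
(If $m=p$, the left side is zero.) As $z_J-z^*=(z-z^*)_{J\cup S}-z_{S\setminus J}$, the next angle $\theta_+$ satisfies
\begin{align*}
\sin\theta_+\le\Bigl(1+\frac{\rho}{2\bar\Lambda}\Bigr)\frac{(\Lambda_2+C\varepsilon_0)\sin\theta+\tau}{(\Lambda_1-C\varepsilon_0)\cos\theta}.
\end{align*}
We have $\Lambda_2/\Lambda_1\le1-\rho/\bar\Lambda$ and $\Lambda_1\ge\rho$. If $\theta$ and $\varepsilon_0$ are below a small constant, it follows that
\begin{align*}
\sin\theta_+\le\Bigl(1-\frac{\rho}{4\bar\Lambda}\Bigr)\sin\theta+C\tau .
\end{align*}
By Lemma \ref{lem:init} and induction, all iterates have $\sin\theta\le C\sqrt{\varepsilon_0}$. The last one, again called $u$, also satisfies $d(u,v)\le C(\tau+1/n)$.

Now let $J$ be the last retained set, and let $x$ be a unit vector supported on $J$. Write $d_x=d(x,v)$ and $E'=E+D_\gamma-\beta I$. Decomposing $x$ along $v$ gives
\begin{align*}
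\rho d_x^2\le\Lambda_1-x^T\Sigma_0x\le\bar\Lambda d_x^2,\qquad|x^TE'x-v^TE'v|\le2\tau d_x+C\varepsilon_0d_x^2 .
\end{align*}
Since $w^T\tilde\Sigma(\gamma)w\ge u^T\tilde\Sigma(\gamma)u$, we obtain
\begin{align*}
(\rho-C\varepsilon_0)d_w^2-2\tau d_w\le(\bar\Lambda+C\varepsilon_0)d_u^2+2\tau d_u .
\end{align*}
Thus $d_w\le C(\tau+d_u)$, which proves i). It also shows that $d_w^2\le C\varepsilon_0$, so the eigenvalue $\hat\Lambda=w^T\tilde\Sigma(\gamma)w$ is within $C\varepsilon_0$ of $\Lambda_1$. For $j\in J$ the eigenvalue equation reads $(\hat\Theta w)_j=(\hat\Lambda-\tilde\Sigma(\gamma)_{jj})w_j$. This is ii), with $a_j=\hat\Lambda-\tilde\Sigma(\gamma)_{jj}$ and $\xi=(\Theta-\hat\Theta)_{JJ}w$, because $\hat\Theta-\Theta=E-\diag(E)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hadamard}]
The upper bound holds because $A\odot A$ is a principal submatrix of $A\otimes A$. Let $P=I-vv^T$, so that $A\succeq\rho P$. By the Schur product theorem,
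\begin{align*}
A\odot A-\rho^2P\odot P=(A-\rho P)\odot(A+\rho P)\succeq0 .
\end{align*}
Fix $x\in\R^p$ and put $W=P\diag(x)P$. Then
\begin{align}
\label{eq:PP}
x^T(P\odot P)x=\|W\|_F^2=\|x\|_2^2-2\sum_jv_j^2x_j^2+\Bigl(\sum_jv_j^2x_j\Bigr)^2\ge\|x\|_2^2-2\|x\|_\infty^2 .
\end{align}
Fix $j$. Distribute the other indices $l$, with weights $v_l^2$, over two sets $I_1,I_2$, always adding the next index to the lighter set. The two total weights differ by at most $\max_{l\ne j}v_l^2$. By Assumption \ref{a:spread}, both are at least $\kappa/2$. With $e_j$ the $j$-th coordinate vector, put
\begin{align*}
z_i=e_j-v_jv_{I_i}/\|v_{I_i}\|_2^2,\qquad i=1,2 .
\end{align*}
These vectors are orthogonal to $v$, satisfy $\|z_i\|_2^2\le2/\kappa$, and their supports meet only in $j$. Hence $|x_j|=|z_1^TWz_2|\le2\|W\|_F/\kappa$. By (\ref{eq:PP}), $\|x\|_2^2\le(1+8/\kappa^2)\|W\|_F^2\le9\kappa^{-2}\|W\|_F^2$.
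\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:calib}]
We restrict all vectors to the index set $J$ of $w$. Let $h_0=\rho^2\kappa^2/9$ and $\gamma\in\mathcal C$. By (\ref{eq:small}), $|M_j/\gamma_j-M_j^2|\le C\varepsilon_0$. Lemma \ref{lem:power} ii) then gives, for small $\varepsilon_0$,
\begin{align*}
\Bigl|\frac{M_j}{\gamma_j}(\Theta w)_j^2-M_j^2A_{jj}^2w_j^2\Bigr|\le C\bigl(\varepsilon_0w_j^2+|w_j\xi_j|+\xi_j^2\bigr)\le\frac{h_0}2w_j^2+C\xi_j^2 .
\end{align*}
So the difference on the left can be written as $\vartheta_jw_j^2+\varrho_j$ with $|\vartheta_j|\le h_0/2$ and $|\varrho_j|\le C\xi_j^2$. Put $x=w^2\odot(\gamma-\gamma^0)$. As $A_{jl}^2=\Theta_{jl}^2$ for $j\ne l$, Lemma \ref{lem:identity} becomes
\begin{align*}
\Psi(\gamma)&=H_\gamma x+\varrho\odot(\gamma-\gamma^0),\\
H_\gamma&=\diag(M_j)(A\odot A)_{JJ}\diag(M_j)+\diag(\vartheta_j).
\end{align*}
The remainder has Euclidean norm at most $C\|\xi\|_2^2\le C\eta^2$. By Lemma \ref{lem:hadamard} and $1\le M_j\le B^2$, the eigenvalues of the symmetric matrix $H_\gamma$ lie in $[h_0/2,1/\alpha]$.

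Let $\Pi$ be the orthogonal projection onto the span of the orthonormal vectors $q_G$. Then $\Pi x=x$, and the subtraction (\ref{eq:update}) replaces $x$ by $\Pi(x-\alpha\hat\Psi(\gamma))$. Since $\gamma^0\in\mathcal C$, clipping does not increase any $|x_j|$. The next iterate $x_+$ therefore satisfies
\begin{align*}
\|x_+\|_2\le(1-\alpha h_0/2)\|x\|_2+\alpha(C\eta^2+N).
\end{align*}
Initially $\|x\|_2\le1$. The claim follows after $n$ iterations.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{s:rates}}

\begin{proof}[Proof of Lemma \ref{lem:random}]
i) Given $U$, a row of $Y$ is centered Gaussian with covariance at most $B^2\bar\Lambda I$. The rows are therefore sub-Gaussian. The matrix $E$ is $\hat\Gamma-\E\hat\Gamma$ with its diagonal entries multiplied by numbers in $[0,1]$. Bernstein's inequality and a net argument \citep[Corollary 5.17 and Remark 5.40]{vershynin}, with a union bound over the sets $H$, give for all $t>0$
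\begin{align*}
\mathbb P\Bigl(\eta>C\sqrt{\frac{s\log p+t}n}+C\,\frac{s\log p+t}n\Bigr)\le2e^{-t}.
\end{align*}
Hence $\E\eta^4\le C(s\log p/n)^2\le C/n$, and the bound on $\E\eta^2$ follows. The ratio in (\ref{eq:gbar}) is scale invariant, and its denominator is at least one when $X_{1j}$ has unit variance. So Bernstein's inequality also gives, for $0<t\le1$,
\begin{align*}
\mathbb P(\Delta>t)\le4pe^{-cnt^2},\qquad\mathbb P(\|E\|_\infty>t)\le2p^2e^{-cnt^2}.
\end{align*}
As $\Delta\le1$, we get $\E\Delta^2\le C\log p/n$. We also get $\mathbb P(\mathcal E^c)\le6p^2e^{-2a}$ with $a=c\,\varepsilon_0^2n/s^2$. For small $c_0$, (\ref{eq:regime}) implies $6p^2e^{-a}\le1/p\le s^{-2}$. Together with $e^{-a}\le1/a$ this yields $\mathbb P(\mathcal E^c)\le C/n$.

ii) Let $\gamma_G$ be the value of $\gamma$ on the group that supports $q$. Then
\begin{align*}
q^T\psi(\gamma)=V_0+\sum_l(\gamma_l-1)w_l^2V_l-\gamma_G^{-1}V_*,
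\end{align*}
where the following variables do not depend on $\gamma$:
\begin{align*}
V_0&=\frac14\sum_jq_j(y_j^2-y_j'^2)\bigl(L_j(y)^2-L_j(y')^2\bigr),\\
V_l&=\frac14(y_l^2-y_l'^2)\sum_{j\ne l}q_j(y_j^2-y_j'^2),\qquad
V_*=\sum_jq_jy_jy_j'L_j(y)L_j(y').
\end{align*}
We have $|\gamma_l-1|\le1$, $\sum_lw_l^2=1$ and $\gamma_G^{-1}\le B^2$. By Minkowski's inequality it suffices to show that each of these variables has second moment at most $C$.

Substitute $L_j(y)=w^Ty-w_jy_j$ in $V_0$ and $V_*$. The terms that contain a factor $w_j$ have total $L^2$ norm at most $C\sum_j|q_jw_j|\le C$. What remains, and also $V_l$, is the product of a variable with bounded fourth moment and one of
\begin{align*}
R_1=\sum_jq_j(y_j^2-y_j'^2),\qquad R_2=\sum_jq_jy_jy_j',
\end{align*}
possibly with one entry of $q$ set to zero. Conditioning on $y'$ gives $\E R_2^4\le C\,\E(\sum_jq_j^2y_j'^2)^2\le C$. For $R_1$, write $y=x\odot u$ and
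\begin{align*}
\sum_jq_j(y_j^2-\E y_j^2)=\sum_jq_jx_j^2(u_j^2-M_j)+\sum_jq_jM_j(x_j^2-\E x_j^2).
\end{align*}
Given $x$, the first sum has independent centered terms, so its fourth moment is at most $C\,\E(\sum_jq_j^2x_j^4)^2\le C$. The second sum is a centered Gaussian quadratic form with variance at most $2\bar\Lambda^2B^4$, so its fourth moment is bounded as well. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For the next two proofs let $\mathcal E_1=\mathcal E\cap\{\Delta\le\varepsilon\}$. On $\mathcal E\setminus\mathcal E_1$ the term $\varepsilon^2$ in (\ref{eq:crude}) is smaller than $\Delta^2$. By Lemma \ref{lem:random}, the complement of $\mathcal E_1$ thus contributes at most $Cs\log p/n$ to the risk. On $\mathcal E_1$ we have $\gamma^0\in\mathcal C$, and $\|\gamma-\gamma^0\|_\infty\le8\varepsilon$ for all $\gamma\in\mathcal C$.

\begin{proof}[Proof of Lemma \ref{lem:upseveral}]
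Let $x^{(t)}=(w^{(t-1)})^2\odot(\gamma^{(t)}-\gamma^0)$. Block $t$ is independent of $w^{(t-1)}$, whose support meets at most $\min(K,m)\le Ck$ groups. Theorem \ref{thm:calib} and Lemma \ref{lem:random} give
\begin{align}
\label{eq:xt}
\E\bigl[\|x^{(t)}\|_2^2\,1_{\mathcal E_1}\bigr]\le C\bigl(k2^{-t}+1/n\bigr)\le Ck2^{-t}.
\end{align}
On $\mathcal E_1$,
\begin{align*}
\|v\odot(\gamma^{(t)}-\gamma^0)\|_2^2&\le2\|w^{(t-1)}\odot(\gamma^{(t)}-\gamma^0)\|_2^2+C\varepsilon^2d^2(w^{(t-1)},v)\\
&\le16\varepsilon\|x^{(t)}\|_1+C\varepsilon^2d^2(w^{(t-1)},v),
\end{align*}
and $\|x^{(t)}\|_1\le\sqrt m\|x^{(t)}\|_2$. Put $r_t=\E[d^2(w^{(t)},v)1_{\mathcal E_1}]$. For small $\varepsilon_0$, Lemma \ref{lem:power} i) with $\beta=0$ yields
\begin{align*}
r_t\le\frac14r_{t-1}+C\,\frac{s\log p}n+C\varepsilon\sqrt{ks}\;2^{-t/2}.
\end{align*}
As $r_0\le1$, summing the geometric series gives $r_T\le4^{-T}+Cs\log p/n+C\varepsilon\sqrt{ks}\,2^{-T/2}$. Finally $2^T\ge n/16$.
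\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upsingle}]
We work on $\mathcal E_1$ and treat $\gamma$ as a scalar. For small $\varepsilon_0$, Lemma \ref{lem:init} gives $\min_\pm\|\hat v_\init\pm v\|_2\le1/8$.

If $\|\hat v_\init\|_\infty\le3/8$, then $\|v\|_\infty\le1/2$ and Assumption \ref{a:spread} holds. The derivation of (\ref{eq:xt}) applies with $k=1$. Here $|\gamma^{(T)}-\gamma^0|=\|x^{(T)}\|_1\le\sqrt m\|x^{(T)}\|_2$. By Lemma \ref{lem:power} i), this case contributes at most $Cs\log p/n$ to the risk.

Otherwise $\hat v$ is given by (\ref{eq:hub}) and $|v_j|\ge1/4$. Put $\nu=(1-v_j^2)^{1/2}$. From $Av=0$ and $A\succeq\rho(I-vv^T)$ we get
\begin{align*}
|(\Theta v)_j|=A_{jj}|v_j|\ge\rho\nu^2/4 .
\end{align*}
As $\Theta_{jj}=0$, deleting the $j$-th entry of $v$ and rescaling shows that the maximum of $(\Theta u')_j$ over $s$-sparse unit vectors $u'$ is at least $\rho\nu/4$. For all such vectors, $|((\hat\Theta-\Theta)u')_j|\le2\eta$. Hence
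\begin{align}
\label{eq:hubsignal}
(\Theta u)_j\ge\rho\nu/4-4\eta .
\end{align}
Let $N'=\sup_{\gamma\in\mathcal G}|\hat\Psi_j(\gamma)-\Psi_j(\gamma)|$. By Lemma \ref{lem:random} ii), its second moment given the first half of the sample is at most $C/n$. For $K=1$ the two terms in Lemma \ref{lem:identity} have the same sign, and $M_j/\gamma\ge1$. Since $|\hat\Psi_j(\hat\gamma)|\le|\hat\Psi_j(\gamma^0)|\le N'$,
\begin{align}
\label{eq:hubcal}
(\Theta u)_j^2\,|\hat\gamma-\gamma^0|\le|\Psi_j(\hat\gamma)|\le2N' .
\end{align}
Choose $\beta=(D_{\hat\gamma})_{jj}$. By (\ref{eq:hubsignal}) and (\ref{eq:hubcal}),
\begin{align*}
\|(D_{\hat\gamma}-\beta I)v\|_2^2\le C|\hat\gamma-\gamma^0|^2\nu^2\le C(\varepsilon N'+\eta^2),
\end{align*}
and Lemma \ref{lem:power} i) gives the first claim. Under Assumption \ref{a:spread} we have $\nu^2\ge\kappa$, so $(\Theta u)_j\ge c$ for small $\varepsilon_0$. Then (\ref{eq:hubcal}) gives $|\hat\gamma-\gamma^0|^2\le CN'^2$, and the second claim follows.
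\end{proof}

\subsection{Proofs of the lower bounds in Section \ref{s:rates}}
We describe each model by a single row, written $y=x\odot u$. The variables $\zeta,z_1,z_2,\dots$ are independent standard normal and independent of the noise. For the methods of Le Cam, Assouad and Fano we refer to Chapter 2 of \citet{tsybakov}.

For $1\le\mu\le3/2$, let $\mathcal Q_\mu$ be the law that takes the values $\pm\mu$ with probabilities $(1\pm1/\mu)/2$. It has mean $1$, absolute mean $\mu$ and variance $\mu^2-1$. Thus $\mathcal Q_1$, which means no noise, and $\mathcal Q_{1+\varepsilon}$ both satisfy Assumption \ref{a:noise}.

\begin{lemma}
\label{lem:mixture}
Let $V$ be independent of $(\zeta,z_1)$, with $\E V=1$ and $|V|\le4$. If $0\le b\le1/10$, the Kullback--Leibler divergence of the law of $(\zeta,bV\zeta+z_1)$ from that of $(\zeta,b\zeta+z_1)$ is at most $Cb^4\Var(V)^2$.
\end{lemma}

\begin{proof}
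Let $V'$ be an independent copy of $V$. Given $\zeta$, the divergence is bounded by the $\chi^2$-divergence, which equals
\begin{align*}
\E_{V,V'}\exp\bigl(b^2\zeta^2(V-1)(V'-1)\bigr)-1\le\frac12b^4\zeta^4\Var(V)^2e^{25b^2\zeta^2}.
\end{align*}
Here we used $e^t\le1+t+t^2e^{|t|}/2$ and $\E V=1$. Since $25b^2\le1/4$, we can integrate over $\zeta$.
\end{proof}

Several of our models have a covariance matrix $ff^T+\diag(\sigma_j^2)$. For such a matrix $\Lambda_2\le\max_j\sigma_j^2$, and if $\Lambda_1>\max_j\sigma_j^2$, then
\begin{align}
\label{eq:factor}
v_j\ \propto\ f_j/(\Lambda_1-\sigma_j^2).
\end{align}
We also use the following normalization. For a unit vector $a$ let $\phi(a)=a/a_1$ if $|a_1|\ge1/4$, and $\phi(a)=0$ otherwise. If $|v_1|\ge1/2$, then
\begin{align}
\label{eq:ratio}
\|\phi(a)-\phi(v)\|_2\le12\min_\pm\|a\pm v\|_2\le17\,d(a,v).
\end{align}
Indeed, call the minimum $\delta$. If $|a_1|\ge1/4$, the left side is at most $\delta/|a_1|+\delta/|a_1v_1|$. Otherwise it is at most $2$, while $\delta\ge1/4$.

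\begin{proof}[Proof of Lemma \ref{lem:clean}]
Take no noise and $\Sigma_0=I+ff^T$ with $f=(1,1,1,b\chi)$. Here $\chi\in\{0,1\}^{p-3}$ has $s-3$ ones and $sb^2\le1$. Assumptions \ref{a:data}--\ref{a:spread} hold. By Lemma 4.10 of \citet{massart} and $p\ge s^2$, there are at least $\max\{4,\exp(cs\log p)\}$ such vectors $\chi$ at mutual Hamming distance at least $(s-3)/2$. The corresponding eigenvectors satisfy $d^2\ge csb^2$, and the divergences between the laws of $Y$ are at most $Cnsb^2$. We apply Fano's lemma with $b^2$ a small multiple of $\min\{1/s,\log p/n\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lowseveral}]
We may assume $\varepsilon>0$.

\emph{The bound on $\mathcal R$.} Relabel the variables so that $1$ and $2$ lie in different groups. Let $\tilde x\sim\mathcal N(0,I+2(e_1+e_2)(e_1+e_2)^T)$, and put $x_j=\tilde x_j/\mu_j$ and $u_j\sim\mathcal Q_{\mu_j}$. In the first model, $\mu_j=1+\varepsilon$ on the group of variable $1$ and $\mu_j=1$ elsewhere. In the second model, the group of variable $2$ takes this role. Both have $3\le\Lambda_1\le5$ and $\Lambda_2\le1$, and $v$ is supported on $\{1,2\}$.

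In both models $y_j=\sign(u_j)\tilde x_j$. The coordinates $j\ge3$ are independent standard normal and independent of the first two. Since $(\tilde x_1,\tilde x_2)$ and $-(\tilde x_1,\tilde x_2)$ have the same law, it does not matter which of the first two coordinates receives the random sign. So $Y$ has the same law in the two models. By (\ref{eq:factor}), the first model has $0<v_1/v_2\le1/(1+\varepsilon)$, and the second has these two entries exchanged. The distance between the two eigenvectors is $v_2^2-v_1^2\ge3\varepsilon/8$. Hence $\mathcal R\ge c\,\varepsilon^2$.

\emph{The bound on $\mathcal R_\kappa$.} Let $k'=\min\{\lfloor K/2\rfloor,s-3\}$ and $r=\lfloor(s-3)/k'\rfloor$. Then
\begin{align*}
k'\ge k/4,\qquad s/8\le k'r\le s-3,\qquad r\le4s/k .
\end{align*}
Every group has at least $r$ elements, since either $r=1$ or $r\le3s/K\le p/K$. Select $k'$ groups, and in each of them $r$ variables, which we call weak. The other groups contain at least $p/4\ge4$ variables. We relabel three of these as $1,2,3$. Let $f_j=1$ for $j\le3$, let $f_j=b$ for the weak variables, and let $f_j=0$ otherwise. We take
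\begin{align*}
b^2=c_1\min\Bigl\{\frac1s,\frac1{\varepsilon\sqrt{nr}}\Bigr\}
\end{align*}
with a small $c_1\le1/100$. For $\chi\in\{0,1\}^{k'}$, put $\mu_j=1+\varepsilon\chi_g$ on the $g$-th selected group and $\mu_j=1$ on all other groups. The model indexed by $\chi$ is
\begin{align*}
x_j=f_j\zeta+z_j/\mu_j,\qquad u_j\sim\mathcal Q_{\mu_j}.
\end{align*}
Its covariance matrix is $ff^T+\diag(\mu_j^{-2})$, with $4\le\Lambda_1\le5$ and $\Lambda_2\le1$. By (\ref{eq:factor}), $v$ has the same support as $f$, we have $v_1=v_2=v_3$, and a weak variable in the $g$-th group has
\begin{align}
\label{eq:sep}
\frac{v_j}{v_1}=b\,\frac{\Lambda_1-1}{\Lambda_1-\mu_j^{-2}}\quad
\begin{cases}=b&\text{if }\chi_g=0,\\ \in(0,\,b(1-\varepsilon/7)]&\text{if }\chi_g=1.\end{cases}
\end{align}
Here we used $1-(1+\varepsilon)^{-2}\ge3\varepsilon/4$. In particular $1/4\le v_1^2=\|v\|_\infty^2\le1/3$, and Assumptions \ref{a:data}--\ref{a:spread} hold.

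The observations are $y_j=f_ju_j\zeta+z_j'$, where $z_j'=\sign(u_j)z_j$. The $z_j'$ are independent standard normal and independent of $(u,\zeta)$. Suppose that $\zeta$ is observed too, which can only increase divergences. Given $\zeta$ the $y_j$ are independent, and changing one entry of $\chi$ affects the law of only $r$ of them. By Lemma \ref{lem:mixture}, changing an entry from $0$ to $1$ produces a divergence of at most $Cnr\varepsilon^2b^4\le Cc_1^2$. For small $c_1$, neighboring models are therefore at total variation distance at most $1/2$. By Assouad's lemma, for every estimator of $\chi$ there is a model in which the expected number of wrong entries is at least $k'/4$.

Given a unit vector estimate $\tilde v$, put $\tilde\chi_g=1$ if the average of $\phi(\tilde v)$ over the weak variables of the $g$-th group is below $b(1-\varepsilon/14)$, and $\tilde\chi_g=0$ otherwise. By (\ref{eq:sep}), each wrong entry contributes at least $r(b\varepsilon/14)^2$ to $\|\phi(\tilde v)-\phi(v)\|_2^2$. With (\ref{eq:ratio}) we conclude that
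\begin{equation*}
\mathcal R_\kappa\ge c\,k'r\,\varepsilon^2b^2\ge c\min\Bigl\{\varepsilon^2,\frac{\varepsilon s}{\sqrt{nr}}\Bigr\}\ge c\min\Bigl\{\varepsilon^2,\varepsilon\sqrt{\frac{ks}n}\Bigr\}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lowsingle}]
Assume $\varepsilon>0$ and let $b^2=c_1\min\{1,1/(\varepsilon\sqrt n)\}$ with a small $c_1\le1/100$. For $\mu\in\{1,1+\varepsilon\}$, let all $u_j$ have law $\mathcal Q_\mu$, and let
\begin{align*}
x=\mu^{-1}(2\zeta,\ a\zeta+z_2,\ z_3,\dots,z_p),\qquad a=\mu^2b\le1/4 .
\end{align*}
The matrix $\mu^2\Sigma_0$ consists of an identity block and the block
\begin{align*}
\begin{pmatrix}4&2a\\2a&1+a^2\end{pmatrix},
\end{align*}
which has determinant $4$ and largest eigenvalue in $[4,5]$. The eigengap of $\Sigma_0$ is at least $3/\mu^2\ge1$, so Assumption \ref{a:data} holds. The angle between $v$ and $e_1$ is $\frac12\arctan(4a/(3-a^2))$. Its derivative in $a$ is bounded below on $[0,1/4]$. The two eigenvectors are thus at distance at least $c\,\varepsilon b$.

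Put $\zeta'=\sign(u_1)\zeta$ and $z_j'=\sign(u_j)z_j$. These are independent standard normal and independent of $u$, and
\begin{align*}
y=(2\zeta',\ b\,u_1u_2\,\zeta'+z_2',\ z_3',\dots,z_p').
\end{align*}
The variable $u_1u_2$ has mean one and variance $\mu^4-1\le9\varepsilon$. By Lemma \ref{lem:mixture}, the divergence between the two laws of $Y$ is at most $Cn\varepsilon^2b^4\le Cc_1^2$. Le Cam's two-point method gives $\mathcal R\ge c\,\varepsilon^2b^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subg}]
Let $f=(1,1,1,1/2,0,\dots,0)$. In the first model $x\sim\mathcal N(0,I+ff^T)$, and $u_j=1\pm\sqrt\omega$ with equal probabilities. In the second model the data are $x'=x\odot u$ and there is no noise. The observations have the same law. Given $u$, the vector $x'$ is centered Gaussian with covariance at most $\frac94\cdot\frac{17}4I\preceq10I$, so both models satisfy the sub-Gaussian bound. The covariance matrix of $x'$ is
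\begin{align*}
ff^T+\diag(1+\omega+\omega f_j^2),
\end{align*}
with $4\le\Lambda_1\le5$ and $\Lambda_2\le3/2$. By (\ref{eq:factor}), its leading eigenvector has $v_1'=v_2'=v_3'$ and
\begin{align*}
0<\frac{v_4'}{v_1'}=\frac12\cdot\frac{\Lambda_1-1-2\omega}{\Lambda_1-1-5\omega/4}\le\frac12\Bigl(1-\frac{3\omega}{16}\Bigr),
\end{align*}
whereas $v_4/v_1=1/2$. Both vectors are $4$-sparse and satisfy Assumption \ref{a:spread}. By (\ref{eq:ratio}), $d(v,v')\ge c\,\omega$.
\end{proof}

\end{document}
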